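\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\allowdisplaybreaks

\begin{document}

\title{Kaczmarz Algorithms with Varying Step Sizes:\\ Capacity, $\lambda$-Effectiveness, and Recovery from Noisy Data}
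\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jeong, Jorgensen, Kwon and Song proved that the Kaczmarz algorithm for the Fourier exponentials in $L^2(\mu)$, run with a constant step size $\lambda\in(0,2)\setminus\{1\}$, is effective exactly when $\mu$ is singular. We extend this characterization to step sizes that vary, and in particular to step sizes that tend to zero. Let $(\lambda_n)$ be non-summable, bounded away from $2$, comparable to a nonincreasing sequence, and equal to $1$ at most finitely often. We prove that the algorithm is effective if and only if $\mu$ is carried by a set of zero capacity for the energy $\sum_n\lambda_n|\widehat\nu(n)|^2$. For an arbitrary $\mu$ we identify the largest set on which every function is recovered. For $\lambda_n\asymp n^{-a}$ the capacity is the Riesz capacity of order $1-a$, logarithmic when $a=1$. As an application, a suitable decreasing schedule recovers every function from data corrupted by white noise if $\mu$ has upper Hausdorff dimension below $1/2$, and no decreasing schedule does so in mean square if the dimension is above $1/2$.
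\end{abstract}

\section{Introduction}

An online learning algorithm has to decide how far to trust each new observation. Long steps correct the current model quickly, but they copy the noise of every observation into it. Short steps average the noise out, but the algorithm may come to rest before it reaches the truth. The usual compromise, which goes back to Robbins and Monro \cite{RM}, is to let the step sizes decrease to zero. For the Kaczmarz algorithm with independent random measurements, the admissible schedules were characterized by Lin and Zhou \cite{LZ}. For deterministic measurements in an infinite-dimensional space, the admissible rate of decay depends on the measurement system. This paper determines that dependence for the exponentials $\{e^{2\pi inx}\}_{n\ge0}$ in $L^2(\mu)$, and hence, by the spectral theorem, for all stationary sequences of unit vectors.

For constant steps the picture is complete. Kwapie\'n and Mycielski \cite{KM} showed that with step size $1$ the exponentials are effective in their closed span if and only if $\mu$ is singular or is Lebesgue measure. Herr and Weber \cite{HW} deduced Fourier expansions for singular measures, recovering a theorem of Poltoratski \cite{Pol}. The main equivalence theorem of Jeong, Jorgensen, Kwon and Song \cite[Section~7]{JJKS}, which is our starting point, states that for a constant step $\lambda\in(0,2)\setminus\{1\}$ effectiveness is equivalent to singularity. The proofs in \cite{KM,JJKS} use the invariance of the recursion under time shifts, which yields an explicit generating function and an inner function. That invariance is lost when the steps vary, and the answer changes too: singularity is no longer sufficient.

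Our results are as follows.

\begin{itemize}
\item \textbf{A capacity criterion for effectiveness.}
For step sizes comparable to an arbitrary nonincreasing, non-summable sequence, effectiveness means that $\mu$ is carried by a set of zero capacity, where the capacity is built from the step sizes (Theorem~\ref{thm:main}). No convexity, doubling or regular variation is assumed. For constant steps the sets of capacity zero are the Lebesgue null sets, so the criterion of \cite{JJKS} is a special case. When the criterion fails, we find exactly where on the circle recovery still takes place.

\item \textbf{Critical decay rates.}
For $\lambda_n\asymp n^{-a}$ the critical exponent is one minus the upper Hausdorff dimension of $\mu$, and Riesz capacity decides the critical case. For instance, the middle-third Cantor measure admits exactly the exponents $a\le1-\log2/\log3$. A duality also covers steps that increase to $2$.

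\item \textbf{Recovery from noisy data.}
With a constant step and white noise, the mean-square error stays bounded away from zero. Decreasing steps can remove this error when $\mu$ has dimension less than $1/2$, and they cannot when the dimension exceeds $1/2$ (Theorem~\ref{thm:noise}).
\end{itemize}

Other developments of the theorem of Kwapie\'n and Mycielski concern general sequences of vectors or projections \cite{HS,JST}, higher dimensions \cite{BHJW}, Hilbert $C^*$-modules \cite{ABW}, and frame properties \cite{BHJ}. The closest work on noise is that of Camrud, Camrud, Przybylski and Weber \cite{CCPW}, who remove certain deterministic noise sequences, such as the Taylor coefficients of a bounded analytic function, by Abel summation of the Kaczmarz series. We are not aware of an earlier description of the spectral measures that are effective for decaying steps.

\subsection{Organization}
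Section~\ref{sec:setup} introduces the algorithm and states the main theorem. Section~\ref{sec:prelim} collects facts on energies and on the Herglotz function. Section~\ref{sec:core} contains the analytic core, a convergence theorem for Taylor partial sums that takes the place of the inner function argument. The main theorem is proved in Section~\ref{sec:proof} and applied in Section~\ref{sec:appl}. Section~\ref{sec:noise} treats noisy observations. Two elementary lemmas are proved in the appendices.

\section{Generalized Kaczmarz with Step Sizes \texorpdfstring{$\lambda_n\in(0,2)$}{in (0,2)}}\label{sec:setup}

Let $\mu$ be a Borel probability measure on the unit circle $\T$, and let $m$ be normalized Lebesgue measure. We write $\inner{f,g}=\int f\bar g\,d\mu$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\mu)$, and $\norm{\cdot}_2$ for the norm of $L^2(m)$. Let $e_n(\xi)=\xi^n$, let $\Hcal$ be the closed span of $\{e_n\}_{n\ge0}$ in $L^2(\mu)$, and let $P_nf=\inner{f,e_n}e_n$. If $\mu$ is singular, then $\Hcal=L^2(\mu)$ by the F.~and M.~Riesz theorem; see \cite{HW}.

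All measures are finite and positive. We put $\widehat\nu(n)=\int\bar\xi^{\,n}d\nu(\xi)$, and $\mu_E$ denotes the restriction of $\mu$ to a Borel set $E$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

\subsection{Preliminaries on the Kaczmarz operators}

Let $\lambda=(\lambda_n)_{n\ge0}$ be a sequence in $(0,2)$. Given observations $y_n$ of an unknown $f\in\Hcal$, the algorithm is
\begin{equation}\label{eq:alg}
w_0=0,\qquad w_{n+1}=w_n+\lambda_n\bigl(y_n-\inner{w_n,e_n}\bigr)e_n .
\end{equation}
Until Section~\ref{sec:noise} the observations are noiseless, $y_n=\inner{f,e_n}$. Define
\[
T_{n,k}=(I-\lambda_{n-1}P_{n-1})\cdots(I-\lambda_kP_k),\qquad T_{k,k}=I,\qquad T_n=T_{n,0},\qquad \gamma_n=\frac{\lambda_n}{2-\lambda_n}.
\]
The operators $T_{n,k}$ are contractions that leave $\Hcal$ invariant, and $f-w_n=T_nf$.

\begin{definition}
The system $\{e_n\}_{n\ge0}$ is \emph{$\lambda$-effective} if $\norm{T_nf}\to0$ for every $f\in\Hcal$.
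\end{definition}

The first identity below is the variable-step form of the energy identity in \cite{JST,JJKS}.

\begin{lemma}\label{lem:basic}
Let $x,\varphi\in L^2(\mu)$ and $n\ge k$, and put $r_j=\inner{T_{j,k}x,e_j}$. Then
\begin{align}
\norm{x}^2-\norm{T_{n,k}x}^2&=\sum_{j=k}^{n-1}\lambda_j(2-\lambda_j)|r_j|^2,\label{eq:energy}\\
|\inner{T_{n,k}x-x,\varphi}|&\le\norm{x}\Bigl(\sum_{j=k}^{n-1}\gamma_j|\inner{\varphi,e_j}|^2\Bigr)^{1/2}.\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
We have $T_{j+1,k}x=T_{j,k}x-\lambda_jr_je_j$. Taking squared norms and summing gives \eqref{eq:energy}. Also $T_{n,k}x-x=-\sum_j\lambda_jr_je_j$ and $\lambda_j^2=\lambda_j(2-\lambda_j)\gamma_j$, so \eqref{eq:drift} follows from the Cauchy--Schwarz inequality and \eqref{eq:energy}.
\end{proof}

\subsection{The capacity associated with the step sizes}

\begin{assumption}\label{asmp}
We have $\sup_n\lambda_n<2$ and $\sum_n\lambda_n=\infty$, and $\lambda_n\asymp\omega_n$ for some positive nonincreasing sequence $\omega=(\omega_n)_{n\ge0}$.
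\end{assumption}

This holds for every nonincreasing, non-summable sequence in $(0,2)$, and for every sequence in a compact subinterval of $(0,2)$. It implies $\gamma_n\asymp\omega_n$.

\begin{definition}[Energy, capacity and potential]\label{def:cap}
The \emph{energy} of a measure $\nu$ on $\T$ is
\[
\Ical(\nu)=\sum_{n\ge0}\omega_n|\widehat\nu(n)|^2 .
\]
A Borel set has \emph{$\lambda$-capacity zero} if every nonzero measure carried by it has infinite energy. With $I_n(\xi)=\{\xi e^{it}:|t|\le1/n\}$, the \emph{potential} of $\nu$ is
\[
V^\nu(\xi)=
\begin{cases}
\displaystyle\sum_{n\ge1}(\omega_{n-1}-\omega_n)\,n\,\nu(I_n(\xi))&\text{if }\omega_n\to0,\\[4mm]
\displaystyle\sup_{n\ge1}\,n\,\nu(I_n(\xi))&\text{if }\inf_n\omega_n>0 .
\end{cases}
\]
Finally, we put $Z=\{\xi\in\T:V^\mu(\xi)=\infty\}$.
\end{definition}

Since $\Ical(\nu)\asymp\sum_n\lambda_n|\widehat\nu(n)|^2$, the sets of $\lambda$-capacity zero do not depend on the choice of $\omega$.

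\subsection{The main equivalence theorem}

\begin{theorem}[Capacity criterion for $\lambda$-effectiveness]\label{thm:main}
Let $\mu$ be a Borel probability measure on $\T$, and suppose that Assumption~\ref{asmp} holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $f\in\Hcal$ and $k\ge0$, the sequence $T_{n,k}f$ converges in norm as $n\to\infty$, and its limit vanishes $\mu$-a.e.\ on $Z$. In particular, $w_n$ converges to a function that equals $f$ $\mu$-a.e.\ on $Z$.
\end{enumerate}
Suppose in addition that $\lambda_n=1$ for at most finitely many $n$.
\begin{enumerate}[label=\textup{(\alph*)},start=2]
\item The set $Z$ is maximal: if $E$ is a Borel set with $\mu(E\setminus Z)>0$, then there is $f\in\Hcal$ with $\lim_n\int_E|f-w_n|^2d\mu>0$.
\item The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Effectiveness:} $\{e_n\}_{n\ge0}$ is $\lambda$-effective.
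\item \textbf{Regret identity:} $\sum_n\lambda_n(2-\lambda_n)|y_n-\inner{w_n,e_n}|^2=\norm f^2$ for every $f\in\Hcal$.
\item \textbf{Divergence:} $\sum_n\lambda_n|\inner{f,e_n}|^2=\infty$ for every nonzero $f\in\Hcal$.
\item \textbf{Infinite potential:} $V^\mu=\infty$ $\mu$-almost everywhere.
\item \textbf{Capacity zero:} $\mu$ is carried by a Borel set of $\lambda$-capacity zero.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}[Constant steps]
By Parseval's theorem, a set of $\lambda$-capacity zero is Lebesgue null, and the converse holds if $\inf_n\lambda_n>0$. Thus (v) always implies that $\mu$ is singular and $\Hcal=L^2(\mu)$. For constant $\lambda\ne1$, the equivalence of (i) and (v) is the criterion of \cite{JJKS}. The exceptional case $\mu=m$, $\lambda_n\equiv1$ of \cite{KM} shows that (b) and (c) need a restriction on the steps equal to $1$.
\end{remark}

\begin{remark}
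The equivalence of (iii) and (v) does not involve the algorithm, and special cases are known. For constant steps it comes from the F.~and M.~Riesz theorem; see \cite[Proposition~3.1]{BHJ}. For $\lambda_n\asymp1/n$ it is essentially a theorem of Hru\v{s}\v{c}\"ev and Peller \cite{HP}. The main new assertion is that these conditions imply (i).
\end{remark}

\begin{remark}[Monotonicity cannot be omitted]\label{rem:example}
Let $\mu=\frac12(\delta_1+\delta_{e^{i\theta}})$ with $\theta/\pi$ irrational, so that $e_n$ is the vector $(1,e^{in\theta})$. Choose $n_1<n_2<\cdots$ and real numbers $\tau_k\equiv n_k\theta\pmod{2\pi}$ with $|\tau_k-\log k|\le1/k$. Put $\lambda_n=1-2^{-n-1}$ if $n\in\{n_k\}$, and $\lambda_n=2^{-n-1}$ otherwise. Every tail of $(\tau_k)$ is dense modulo $2\pi$, so (iii) holds. On the other hand, $T_{n,n_K}$ is within $2^{-n_K}$ of a product of consecutive rank-one projections $I-P_{n_k}$, $k\ge K$. Hence
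\[
\inf_n\norm{T_{n,n_K}}\ge\prod_{k\ge K}\Bigl|\cos\frac{\tau_{k+1}-\tau_k}2\Bigr|-2^{-n_K}>0
\]
for large $K$. Since $T_{n_K}$ is invertible and $\dim\Hcal=2$, condition (i) fails.
\end{remark}

\section{Preliminaries: Energies and the Herglotz Function}\label{sec:prelim}

In this section and the next, $C$ denotes absolute constants.

\subsection{Energy at a single scale}
Let $K_s(\xi)=\sum_{n\in\mathbb Z}s^{|n|}\xi^n$ be the Poisson kernel. For an integer $N\ge1$ and a measure $\nu$, define
\[
\Ecal_N(\nu)=\norm{K_s*\nu}_2^2=\sum_{n\in\mathbb Z}e^{-2|n|/N}|\widehat\nu(n)|^2,\qquad s=e^{-1/N}.
\]
Since $K_s\ge0$, the inequality $\nu\le\nu'$ implies $\Ecal_N(\nu)\le\Ecal_N(\nu')$. The next two lemmas are of a kind that is standard in potential theory; compare \cite{Car,Mat}. The first is proved in Appendix~\ref{app:energy}.

\begin{lemma}\label{lem:scale}
With absolute implied constants,
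\begin{equation}\label{eq:scale}
\Ecal_N(\nu)\asymp\sum_{0\le n<N}|\widehat\nu(n)|^2\asymp\sum_{n\in\mathbb Z}\frac{|\widehat\nu(n)|^2}{1+n^2/N^2}\asymp N\int\nu(I_N(\xi))\,d\nu(\xi).
\end{equation}
Moreover, every polynomial $p=\sum_np_nz^n$ satisfies
\begin{equation}\label{eq:trace}
\Bigl(\int|p|\,d\nu\Bigr)^2\le C\,\Ecal_N(\nu)\sum_n\Bigl(1+\frac{n^2}{N^2}\Bigr)|p_n|^2 .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:potential}
Let $\omega$ be positive and nonincreasing with $\sum_n\omega_n=\infty$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set $Z$ contains every atom of $\mu$, and $\Ical(\nu)=\infty$ for every nonzero measure $\nu$ carried by $Z$.
\item If $V^\mu$ is bounded on a Borel set $E$, then $\Ical(\mu_E)<\infty$.
\item If $\inf_n\omega_n>0$, then $n\mu(I_n(\xi))\to\infty$ for $\mu$-a.e.\ $\xi\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\omega_n\to0$. Then $\omega_n=\sum_{N>n}(\omega_{N-1}-\omega_N)$, and \eqref{eq:scale} gives
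\begin{equation}\label{eq:IV}
\Ical(\nu)=\sum_{N\ge1}(\omega_{N-1}-\omega_N)\sum_{0\le n<N}|\widehat\nu(n)|^2\asymp\int V^\nu\,d\nu .
\end{equation}
This proves (b), since $V^{\mu_E}\le V^\mu$. At an atom $\xi$ we have $V^\mu(\xi)\ge\mu(\{\xi\})\sum_n\omega_n=\infty$. Let $\nu\neq0$ be carried by $Z$. By the differentiation theorem for measures \cite[Theorem~2.12]{Mat}, the ratio $\mu(I_n(\xi))/\nu(I_n(\xi))$ has a finite limit for $\nu$-a.e.\ $\xi$. Hence $V^\nu=\infty$ $\nu$-a.e., and $\Ical(\nu)=\infty$ by \eqref{eq:IV}.

Now suppose that $\inf_n\omega_n>0$. In the situation of (b), \eqref{eq:scale} bounds $\sum_{0\le n<N}|\widehat{\mu_E}(n)|^2$ uniformly in $N$, as required. The sequence $n\mu(I_n(\xi))$ has a finite limit $m$-a.e., and it tends to infinity almost everywhere for the singular part of $\mu$ \cite[Theorems~7.14 and~7.15]{Rud}. This shows that $m(Z)=0$, that $Z$ contains the atoms, and that (c) holds. A measure of finite energy now has a density in $L^2(m)$, so it gives no mass to $Z$.
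\end{proof}

\subsection{The Herglotz function}
For a function $A(z)=\sum_{n\ge0}a_nz^n$ analytic in the unit disk $\D$, write
\[
S_nA=\sum_{j<n}a_jz^j,\qquad A_s(\xi)=A(s\xi)\quad(\xi\in\T,\ 0<s<1).
\]
The Herglotz function of $\mu$ is
\[
H(z)=\int\frac{\xi+z}{\xi-z}\,d\mu(\xi)=1+2\sum_{n\ge1}\widehat\mu(n)z^n,\qquad\text{and}\qquad \Re H_s=K_s*\mu>0 .
\]
Let $B=HA=\sum_nb_nz^n$. Since $\inner{e_j,e_n}=\widehat\mu(n-j)$, we have
\begin{equation}\label{eq:bn}
b_n=a_n+2\sum_{j<n}a_j\widehat\mu(n-j)=\inner{S_nA+S_{n+1}A,\,e_n}.
\end{equation}
It follows that $\norm{S_{n+1}A}^2-\norm{S_nA}^2=\Re(a_n\overline{b_n})$, and therefore
\begin{equation}\label{eq:green}
\norm{S_nA}^2=\Re\sum_{j<n}a_j\overline{b_j}.
\end{equation}

We also need a form of Harnack's inequality. If $M$ is analytic in $\D$ and $\Re M>0$, then
\begin{equation}\label{eq:harnack}
|M(s\xi)|\le L\,|M(s^L\xi)|\qquad(\xi\in\T,\ 0<s<1,\ L\ge1).
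\end{equation}
Indeed, the Schwarz--Pick lemma gives $|M'(z)/M(z)|\le2/(1-|z|^2)$. Writing $s=e^{-2\tau}$ and integrating along the radius, we get $|M(s\xi)/M(s^L\xi)|\le\tanh(L\tau)/\tanh\tau\le L$.

\section{Convergence of Taylor Partial Sums in \texorpdfstring{$L^2(\mu)$}{L2(mu)}}\label{sec:core}

When $f$ is a polynomial, the errors $T_nf$ are eventually the partial sums of a single power series $A$. The identity \eqref{eq:energy} places $A$ in a weighted Dirichlet space and $HA$ in the dual weighted space. The following proposition shows that this information is enough.

\begin{proposition}\label{prop:core}
Let $\omega$ be positive and nonincreasing with $\sum_n\omega_n=\infty$. Let $A=\sum_na_nz^n$ be analytic in $\D$, let $HA=\sum_nb_nz^n$, and suppose that
\begin{equation}\label{eq:cost}
\sum_{n\ge0}\Bigl(\frac{|a_n|^2}{\omega_n}+\omega_n|b_n|^2\Bigr)<\infty .
\end{equation}
Then $S_nA$ converges in $L^2(\mu)$, and its limit vanishes $\mu$-a.e.\ on $Z$.
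\end{proposition}

The difficulty is that the measures $|S_nA|^2\mu$ might concentrate on smaller and smaller sets. We exclude this by showing that $|S_nA|^2$ has summable increments in $L^1(\mu)$ along a suitable sequence of scales.

\subsection{An estimate at one scale}

The next lemma bounds the energy of the \emph{modulus} of a partial sum, up to a small error in $L^2(\mu)$. Only coefficients of index less than $N$ enter the bound. This is what allows $\omega$ to drop abruptly after time $N$.

\begin{lemma}\label{lem:key}
Let $A=\sum_na_nz^n$ be analytic in $\D$, let $B=HA$, and let $N\ge1$ and $\eps>0$. Put
\[
R=\eps\norm{S_NB}_2+\Bigl(\sum_{n<N}\frac{n^2}{N^2}|a_n|^2\Bigr)^{1/2}.
\]
Then there is a continuous function $g$ on $\T$ such that
\[
\norm{S_NA-g}^2+\eps\,\Ecal_N(|g|\mu)\le C\,\frac{R^2}{\eps}.
\]
\end{lemma}

\begin{proof}
Let $G=S_N(A+\eps B)$. The function $G/(1+\eps H)$ is analytic in $\D$, and it has the same first $N$ Taylor coefficients as $A=(A+\eps B)/(1+\eps H)$. Replacing $A$ by this function changes neither $S_NA$ nor $S_NB$. We may therefore assume that
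\[
A+\eps B=G,\qquad\text{so that}\qquad a_n=-\eps b_n\quad(n\ge N).
\]
Put $s=e^{-1/N}$ and $g=A_{s^2}$.

\medskip
\noindent\textbf{Step 1. Bound on $B_s$.}
Let $M=\eps H/(1+\eps H)$, so that $\eps B=MG$. Since $\Re(1/M)>1$, we have $\Re M>0$ and $|M|<1$. For $n<N$ we have $0\le s^n-s^{2n}\le n/N\le1$, and hence $\norm{G_s-G_{s^2}}_2\le R$. By \eqref{eq:harnack} with $L=2$,
\[
\eps\norm{B_s}_2=\norm{M_sG_s}_2\le\norm{M_sG_{s^2}}_2+R\le2\eps\norm{B_{s^2}}_2+R .
\]
Since $s^{2n}\le e^{-1}s^n$ for $n\ge N$, we also have $\norm{B_{s^2}}_2\le\norm{S_NB}_2+e^{-1}\norm{B_s}_2$. Thus $(1-2/e)\,\eps\norm{B_s}_2\le3R$, which gives
\begin{equation}\label{eq:Bs}
\eps\norm{B_s}_2\le12R .
\end{equation}

\medskip
\noindent\textbf{Step 2. The energy of $|g|\mu$.}
Let $\psi\in L^2(m)$ be nonnegative, and let $\Phi(z)=\widehat\psi(0)+2\sum_{n\ge1}\widehat\psi(n)z^n$. Then $\Phi$ belongs to the Hardy space, $\norm\Phi_2\le\sqrt2\norm\psi_2$, and $K_s*\psi=\Re\Phi_s\le|\Phi_s|$. The Poisson formula for the function $\Phi(z)A(sz)$ gives $|\Phi_sA_{s^2}|\le K_s*|\Phi A_s|$ on $\T$. Since $K_s*\mu\le|H_s|$, we obtain
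\[
\int\psi\cdot\bigl(K_s*(|g|\mu)\bigr)\,dm\le\int|\Phi_sA_{s^2}|\,d\mu\le\int|\Phi A_s|\,(K_s*\mu)\,dm\le\sqrt2\,\norm\psi_2\norm{B_s}_2 .
\]
By duality and \eqref{eq:Bs}, $\eps\,\Ecal_N(|g|\mu)\le2\eps\norm{B_s}_2^2\le CR^2/\eps$.

\medskip
\noindent\textbf{Step 3. The distance from $g$ to $S_NA$.}
Let $D(z)=A(z)-A(s^2z)$, with coefficients $d_n=(1-s^{2n})a_n$. Then $|d_n|\le2(n/N)|a_n|$ for $n<N$, and $|d_n|\le\eps|b_n|$ for $n\ge N$. So $\norm{D_s}_2\le2R+\eps\norm{B_s}_2\le14R$. Next, $(HD)_s=B_s-H_sA_{s^3}$, and $|H_s|\le3|H_{s^3}|$ by \eqref{eq:harnack}. Therefore
\[
\norm{(HD)_s}_2\le\norm{B_s}_2+3\norm{B_{s^3}}_2\le4\norm{B_s}_2\le48R/\eps .
\]
Applying \eqref{eq:green} to $D$, we find for every $n$ that
\begin{equation}\label{eq:SnD}
\norm{S_nD}^2\le\norm{S_nD}_2\,\norm{S_n(HD)}_2\le s^{-2n}\norm{D_s}_2\,\norm{(HD)_s}_2\le Cs^{-2n}R^2/\eps .
\end{equation}
Put $c_n=s^{2n}/(1-s^{2n})$ for $n\ge N$. Then $c_n\le Cs^{2n}$ and $0\le c_n-c_{n+1}\le Cs^{2n}/N$. Summation by parts in $L^2(\mu)$ gives
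\[
S_NA-g=S_ND-\sum_{n\ge N}c_nd_ne_n=(1+c_N)S_ND-\sum_{n\ge N}(c_n-c_{n+1})S_{n+1}D ,
\]
where the boundary term at infinity vanishes by \eqref{eq:SnD}. Using \eqref{eq:SnD} once more,
\[
\norm{S_NA-g}\le\frac{CR}{\sqrt\eps}\Bigl(1+\frac1N\sum_{n\ge N}s^{n-1}\Bigr)\le\frac{CR}{\sqrt\eps}.\qedhere
\]
\end{proof}

\subsection{Choice of the scales}

The following lemma is a variant of the discretization of quasi-concave functions used in interpolation theory \cite{BK}. It is proved in Appendix~\ref{app:scales}.

\begin{lemma}\label{lem:scales}
Let $\omega$ be positive and nonincreasing, with $\omega_n\to0$ and $\sum_n\omega_n=\infty$. There are numbers $\eps_k>0$ and integers $0=t_0\le N_0\le t_1\le N_1\le\cdots$ tending to infinity, with $N_0\ge1$, such that
\begin{gather}
\omega_n\Bigl(1+\frac{n^2}{N_k^2}\Bigr)\le6\eps_k\qquad(t_k\le n<t_{k+1}),\label{eq:d1}\\
\sum_{k:\,N_k>n}\eps_k\le2\omega_n,\qquad\sum_{k:\,N_k>n}\frac{n^2}{\eps_kN_k^2}\le\frac8{\omega_n}\qquad(n\ge0).\label{eq:d2}
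\end{gather}
\end{lemma}

For these scales, every measure $\nu$ satisfies
\begin{equation}\label{eq:Isum}
\Ical(\nu)\asymp\sum_k\eps_k\Ecal_{N_k}(\nu).
\end{equation}
Indeed, the upper bound on $\Ical(\nu)$ follows from \eqref{eq:d1} and the third expression in \eqref{eq:scale}. The lower bound follows from the first inequality in \eqref{eq:d2} and the second expression in \eqref{eq:scale}.

\subsection{Proof of Proposition~\ref{prop:core}}

Write $x_n=S_nA$. In Steps 1--4 we assume that $\omega_n\to0$.

\medskip
\noindent\textbf{Step 1. Summing over the scales.}
Apply Lemma~\ref{lem:key} with each pair $(N_k,\eps_k)$ from Lemma~\ref{lem:scales}, obtaining numbers $R_k$ and functions $g_k$. By \eqref{eq:d2} and \eqref{eq:cost},
\[
\sum_k\frac{R_k^2}{\eps_k}\le2\sum_n|b_n|^2\sum_{k:\,N_k>n}\eps_k+2\sum_n|a_n|^2\sum_{k:\,N_k>n}\frac{n^2}{\eps_kN_k^2}<\infty .
\]
Hence $\sum_k\delta_k<\infty$, where
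\[
\delta_k=\norm{x_{N_k}-g_k}^2+\eps_k\Ecal_{N_k}(|g_k|\mu)+\sum_{t_k\le j<t_{k+1}}\Bigl(\frac{|a_j|^2}{\omega_j}+\omega_j|b_j|^2\Bigr).
\]

\medskip
\noindent\textbf{Step 2. Convergence of $|x_n|^2$ in $L^1(\mu)$.}
Let $t_k\le n\le t_{k+1}$ and $p=x_n-x_{N_k}$. The nonzero coefficients of $p$ are among the $\pm a_j$ with $t_k\le j<t_{k+1}$. By \eqref{eq:trace} and \eqref{eq:d1}, every measure $\nu$ satisfies
\begin{equation}\label{eq:block}
\int|p|\,d\nu\le C\bigl(\eps_k\Ecal_{N_k}(\nu)\bigr)^{1/2}\delta_k^{1/2}.
\end{equation}
Taking $\nu=|g_k|\mu$ and using $\norm{x_{N_k}-g_k}\le\delta_k^{1/2}$, we get
\begin{equation}\label{eq:cross}
\int|p|\,|x_{N_k}|\,d\mu\le C\delta_k+\delta_k^{1/2}\norm p .
\end{equation}
By \eqref{eq:green}, $\bigl|\norm{x_n}^2-\norm{x_{N_k}}^2\bigr|\le\delta_k$. Therefore
\[
\norm p^2=\norm{x_n}^2-\norm{x_{N_k}}^2-2\Re\inner{p,x_{N_k}}\le C\delta_k+2\delta_k^{1/2}\norm p ,
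\]
and so $\norm p^2\le C\delta_k$. Together with \eqref{eq:cross}, this yields
\[
\int\bigl||x_n|^2-|x_{N_k}|^2\bigr|\,d\mu\le2\int|p|\,|x_{N_k}|\,d\mu+\norm p^2\le C\delta_k\qquad(t_k\le n\le t_{k+1}).
\]
Consecutive blocks share the endpoint $t_{k+1}$, and $\sum_k\delta_k<\infty$. It follows that $|x_n|^2$ converges in $L^1(\mu)$ to a function $u$. The subsequence $|x_{N_k}|^2$ has summable increments in $L^1(\mu)$, so it also converges to $u$ $\mu$-a.e.

\medskip
\noindent\textbf{Step 3. The limit vanishes on $Z$.}
Since $\sum_k\norm{x_{N_k}-g_k}^2<\infty$, we have $|g_k|^2\to u$ $\mu$-a.e. Suppose that $u>0$ on a subset of $Z$ of positive measure. Then there are $c>0$, an index $k_0$, and a Borel set $E\subset Z$ with $\mu(E)>0$, such that $|g_k|\ge c$ on $E$ for all $k\ge k_0$. By the monotonicity of $\Ecal_N$,
\[
c^2\sum_{k\ge k_0}\eps_k\Ecal_{N_k}(\mu_E)\le\sum_k\eps_k\Ecal_{N_k}(|g_k|\mu)<\infty .
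\]
Then $\Ical(\mu_E)<\infty$ by \eqref{eq:Isum}, contrary to Lemma~\ref{lem:potential}(a). Thus $u=0$ $\mu$-a.e.\ on $Z$.

\medskip
\noindent\textbf{Step 4. Convergence off $Z$.}
Let $E=\{V^\mu\le L\}$, where $L<\infty$. By Lemma~\ref{lem:potential}(b), \eqref{eq:Isum} and the Cauchy--Schwarz inequality, the right side of \eqref{eq:block} is summable in $k$ when $\nu=\mu_E$. Hence $x_n$ converges in $L^1(\mu_E)$. Letting $L\to\infty$ and using Step 3, we see that $x_n$ converges in $\mu$-measure on $\T$. The functions $|x_n|^2$ are uniformly integrable by Step 2, so $x_n$ converges in $L^2(\mu)$ by Vitali's theorem.

\medskip
\noindent\textbf{Step 5. Weights that are bounded below.}
Suppose that $\inf_n\omega_n>0$, so that $(a_n)$ and $(b_n)$ are square summable. By Lemma~\ref{lem:potential}(c), we can choose $0=n_0<n_1<\cdots$ such that, for $j\ge1$,
\[
n_j\ge2^j,\qquad\sum_{n\ge n_j}|a_n|^2\le4^{-j},\qquad\mu\{\xi\in Z:n_j\mu(I_{n_j}(\xi))<2^j\}\le2^{-j}.
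\]
Put $\omega_n'=2^{-j}$ for $n_j\le n<n_{j+1}$. Then $\omega'$ decreases to zero, $\sum_n\omega'_n=\sum_{j\ge1}2^{-j}n_j=\infty$, and \eqref{eq:cost} holds for $\omega'$. The potential of $\mu$ for $\omega'$ is $\sum_{j\ge1}2^{-j}n_j\mu(I_{n_j}(\xi))$, which is infinite $\mu$-a.e.\ on $Z$ by the Borel--Cantelli lemma. Steps 1--4, applied to $\omega'$, finish the proof. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\Hcal$.

\subsection{Proof of (a): recovery on \texorpdfstring{$Z$}{Z}}
The operators $T_{n,k}$ are contractions and the polynomials are dense in $\Hcal$. So we may assume that $f$ is a polynomial of degree less than $l$, where $l\ge k$. Then $T_{l,k}f=\sum_{n<l}a_ne_n$ for some coefficients $a_n$. For $n\ge l$, put $r_n=\inner{T_{n,k}f,e_n}$ and $a_n=-\lambda_nr_n$. These coefficients are bounded, so $A=\sum_na_nz^n$ is analytic in $\D$, and $S_nA=T_{n,k}f$ for $n\ge l$. By \eqref{eq:bn}, $b_n=(2-\lambda_n)r_n$ for $n\ge l$. Hence
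\[
\frac{|a_n|^2}{\gamma_n}=\gamma_n|b_n|^2=\lambda_n(2-\lambda_n)|r_n|^2\qquad(n\ge l).
\]
The right side is summable by \eqref{eq:energy}. Since $\gamma_n\asymp\omega_n$, Proposition~\ref{prop:core} applies and gives (a).

\subsection{Proof of (b): maximality of \texorpdfstring{$Z$}{Z}}
Choose a Borel set $E_0\subset E$ with $\mu(E_0)>0$ on which $V^\mu$ is bounded. Let $\mathcal S$ be the space of simple functions that vanish off $E_0$. By Lemma~\ref{lem:potential}(b), applied to subsets of $E_0$,
\[
\sum_n\gamma_n|\inner{\varphi,e_n}|^2<\infty\qquad(\varphi\in\mathcal S).
\]
The space $\Pi\mathcal S$ is infinite-dimensional. Otherwise some nonzero polynomial would be orthogonal to $\Pi\mathcal S$, hence to $\mathcal S$, and it would vanish $\mu$-a.e.\ on $E_0$. This is impossible, since $E_0$ contains no atom by Lemma~\ref{lem:potential}(a).

Let $q$ be the number of indices with $\lambda_n=1$, and let $\mathcal F\subset\mathcal S$ be a subspace of dimension $q+1$ on which $\Pi$ is injective. Since $\mathcal F$ is finite-dimensional, there is $N$ such that
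\[
\sum_{n\ge N}\gamma_n|\inner{\varphi,e_n}|^2\le\tfrac14\norm{\Pi\varphi}^2\qquad(\varphi\in\mathcal F).
\]
On $\Hcal$, the factor $I-\lambda_nP_n$ is invertible if $\lambda_n\ne1$, and its range has codimension one otherwise. So $T_N\Hcal$ has codimension at most $q$ in $\Hcal$, and $T_Nf=\Pi\varphi$ for some $f\in\Hcal$ and some nonzero $\varphi\in\mathcal F$. By \eqref{eq:drift},
\[
|\inner{T_nf,\varphi}|=|\inner{T_{n,N}\Pi\varphi,\varphi}|\ge\tfrac12\norm{\Pi\varphi}^2>0\qquad(n\ge N).
\]
Since $\varphi$ vanishes off $E$, this proves (b).

\subsection{Proof of (c): the equivalences}
The equivalence (i)$\iff$(ii) follows from \eqref{eq:energy}, and (i)$\iff$(iv) follows from (a) and (b). Lemma~\ref{lem:potential}(a) gives (iv)$\implies$(v).

Assume (iv), and let $f\in\Hcal$. By (a), $T_{n,k}f\to0$ for every $k$. Then \eqref{eq:drift} with $x=\varphi=f$ gives
\[
\norm f^2\le\sum_{j\ge k}\gamma_j|\inner{f,e_j}|^2\qquad\text{for every }k .
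\]
The series therefore diverges unless $f=0$, which is (iii).

Finally, suppose that (iv) fails. By Lemma~\ref{lem:potential}(b), there is a Borel set $E_0$ with $\mu(E_0)>0$ and $\Ical(\mu_{E_0})<\infty$. Every set that carries $\mu$ also carries $\mu_{E_0}$, so (v) fails. The function $f=\Pi\one_{E_0}$ satisfies $\inner{f,e_n}=\widehat{\mu_{E_0}}(n)$ for $n\ge0$. In particular $f\ne0$, and (iii) fails as well. \qed

\section{Applications: Critical Step Sizes and Fourier Expansions}\label{sec:appl}

\subsection{Polynomially decaying step sizes}
The \emph{upper Hausdorff dimension} of $\mu$ is
\[
\dim^*\mu=\operatorname*{ess\,sup}_{\xi}\ \liminf_{n\to\infty}\frac{\log\mu(I_n(\xi))}{\log(1/n)},
\]
where the essential supremum is taken with respect to $\mu$. It equals the least Hausdorff dimension of a Borel set carrying $\mu$ \cite[Chapter~10]{Fal}. We call $\mu$ \emph{$\alpha$-regular} if $\mu(I_n(\xi))\asymp n^{-\alpha}$ for $n\geq 1$ and $\xi$ in its support.

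\begin{corollary}\label{cor:power}
Let $0<a\le1$, and let $\lambda_n\in(0,2)$ satisfy $\lambda_n\asymp(n+1)^{-a}$. Then $\{e_n\}_{n\ge0}$ is $\lambda$-effective if and only if $\mu$ is carried by a Borel set of zero Riesz capacity of order $1-a$ (zero logarithmic capacity if $a=1$). In particular, it is $\lambda$-effective if $a<1-\dim^*\mu$, and it is not if $a>1-\dim^*\mu$.
\end{corollary}

\begin{proof}
With $\omega_n=(n+1)^{-a}$ we have $V^\nu(\xi)\asymp\sum_{n\ge1}n^{-a}\nu(I_n(\xi))$. For $0<|t|\le\pi$, the quantity $1+\sum_{1\le n\le1/|t|}n^{-a}$ is comparable to $|t|^{a-1}$ if $a<1$, and to $\log(4/|t|)$ if $a=1$. By \eqref{eq:IV}, $\Ical(\nu)$ is finite exactly when the corresponding Riesz or logarithmic energy is finite. So the first claim is (i)$\iff$(v).

If $a<1-\dim^*\mu$, then for $\mu$-a.e.\ $\xi$ there are infinitely many $n$ with $\mu(I_n(\xi))\ge n^{a-1}$. For each of them $\sum_{n/2\le j\le n}j^{-a}\mu(I_j(\xi))\ge1/2$, so (iv) holds. If $1-a<\alpha<\dim^*\mu$, then $\mu(I_n(\xi))=O(n^{-\alpha})$ on a set of positive measure, and (iv) fails.
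\end{proof}

\begin{corollary}\label{cor:regular}
Let $\mu$ be $\alpha$-regular with $0<\alpha<1$, and let $\lambda$ be as in Theorem~\ref{thm:main}\textup{(c)}. Then $\{e_n\}_{n\ge0}$ is $\lambda$-effective if and only if $\sum_n\lambda_n(n+1)^{-\alpha}=\infty$.
\end{corollary}

\begin{proof}
If $\inf_n\omega_n>0$, then (iv) holds and the series diverges. Otherwise, on the support of $\mu$,
\[
V^\mu\asymp\sum_{n\ge1}(\omega_{n-1}-\omega_n)\sum_{0\le j<n}(j+1)^{-\alpha}=\sum_{j\ge0}\omega_j(j+1)^{-\alpha}.\qedhere
\]
\end{proof}

The middle-third Cantor measure is $\alpha$-regular with $\alpha=\log2/\log3$. The quarter Cantor measure of Jorgensen and Pedersen \cite{JP} is $\frac12$-regular.

\subsection{Series expansions with decaying coefficients}

\begin{corollary}
Suppose that Assumption~\ref{asmp} holds and that $\mu$ is carried by a set of $\lambda$-capacity zero. Put $h_n=\lambda_nT_n^*e_n$. Then every $f\in L^2(\mu)$ satisfies
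\[
f=\sum_{n\ge0}\inner{f,h_n}e_n\quad\text{in }L^2(\mu),\qquad\sum_{n\ge0}\frac{2-\lambda_n}{\lambda_n}|\inner{f,h_n}|^2=\norm f^2 .
\]
\end{corollary}

\begin{proof}
Here $\Hcal=L^2(\mu)$, and $\mu(Z)=1$ by Lemma~\ref{lem:potential}(b). Since $w_{n+1}-w_n=\inner{f,h_n}e_n$, the claims follow from Theorem~\ref{thm:main}(a) and \eqref{eq:energy}.
\end{proof}

For example, let $\mu$ be carried by a set of logarithmic capacity zero, and take $\lambda_n=2/(n+2)$. The weight in the second sum is then $n+1$. So $f\mapsto\sum_n\inner{f,h_n}z^n$ is an isometry of $L^2(\mu)$ into the Dirichlet space. It is a counterpart of the normalized Cauchy transform, which is an isometry into the Hardy space.

\subsection{Step sizes that approach \texorpdfstring{$2$}{2}}
The function $1/H$ has positive real part and equals $1$ at the origin, so it is the Herglotz function of a probability measure $\mu^\flat$. The next proof uses one of Clark's rank-one unitary perturbations \cite{Cla}.

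\begin{proposition}\label{prop:dual}
For any sequence $\lambda$ in $(0,2)$, the exponentials are $\lambda$-effective for $\mu$ if and only if they are $(2-\lambda)$-effective for $\mu^\flat$.
\end{proposition}

\begin{proof}
Let $U$ be multiplication by $\xi$ on $L^2(\mu)$, let $P=P_0$, and let $W=(I-2P)U$, which is unitary. Since $P_n=U^nPU^{-n}$,
\[
U^{-n}T_n=U^*(I-\lambda_{n-1}P)\cdots U^*(I-\lambda_0P),\qquad U^*(I-\lambda_jP)=W^*\bigl(I-(2-\lambda_j)P\bigr).
\]
Hence $\norm{T_nf}=\norm{T_n^\flat f}$, where $T_n^\flat$ is formed from the vectors $W^je_0$ and the steps $2-\lambda_j$. Each $W^je_0$ is a monic polynomial of degree $j$, so these vectors also have closed span $\Hcal$.

It remains to identify their spectral measure. Put $F=\inner{(I-zU^*)^{-1}e_0,e_0}=(H+1)/2$, and let $v=(I-zW^*)^{-1}e_0$ and $F^\flat=\inner{v,e_0}$. From $(I-zU^*)v=e_0-2zF^\flat U^*e_0$ we get $F^\flat=F-2F^\flat(F-1)$. Thus $2F^\flat-1=1/H$, and the spectral measure is $\mu^\flat$.
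\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:dual} together decide effectiveness for every monotone sequence in $(0,2)$ that is not eventually $1$ and satisfies $\sum_n\lambda_n(2-\lambda_n)=\infty$.

\section{Kaczmarz Algorithm with Noisy Observations: The Threshold \texorpdfstring{$1/2$}{1/2}}\label{sec:noise}

We now run \eqref{eq:alg} with $y_n=\inner{f,e_n}+\eta_n$, where the $\eta_n$ are independent, have mean zero, and satisfy $\mathbb E|\eta_n|^2=\sigma^2\in(0,\infty)$. We call a deterministic sequence $\lambda$ \emph{consistent} for $\mu$ if $\mathbb E\norm{f-w_n}^2\to0$ for every $f\in\Hcal$.

\begin{theorem}[Recovery under white noise]\label{thm:noise}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that Assumption~\ref{asmp} holds and $\sum_n\lambda_n^2<\infty$. Then $\lambda$ is consistent if and only if $\mu$ is carried by a set of $\lambda$-capacity zero. In that case also $\norm{f-w_n}\to0$ almost surely.
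\item If $\dim^*\mu<1/2$, or if $\mu$ is $\frac12$-regular, then some nonincreasing sequence in $(0,2)$ is consistent.
\item If $\dim^*\mu>1/2$, then no nonincreasing sequence in $(0,2)$ is consistent.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (c) does not assume square summability. Thus a decreasing schedule can remove white noise for the quarter Cantor measure, but not for the middle-third Cantor measure, although both are effective for every constant step.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\textbf{Step 1. Error decomposition.}
By induction, $f-w_n=T_nf-\sum_{k<n}\lambda_k\eta_kT_{n,k+1}e_k$. Hence
\begin{equation}\label{eq:var}
\mathbb E\norm{f-w_n}^2=\norm{T_nf}^2+\sigma^2v_n,\qquad v_n=\sum_{k<n}\lambda_k^2\norm{T_{n,k+1}e_k}^2 .
\end{equation}
So $\lambda$ is consistent if and only if the system is $\lambda$-effective and $v_n\to0$.

\medskip
\noindent\textbf{Step 2. Proof of (a) and (b).}
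In (a) we have $\lambda_n\to0$, so all of Theorem~\ref{thm:main} applies, and the capacity condition is necessary. If it holds, then $T_nf\to0$ and $T_{n,k+1}e_k\to0$ for each $k$. Thus $v_n\to0$ by dominated convergence. Moreover, $\norm{f-w_n}^2+\sigma^2\sum_{k\ge n}\lambda_k^2$ is a nonnegative supermartingale whose expectation tends to zero, so it tends to zero almost surely.

For (b), take $\lambda_n=(n+1)^{-a}$ with $1/2<a<1-\dim^*\mu$ in the first case, and $\lambda_n=(n+3)^{-1/2}/\log(n+3)$ in the second. Then apply (a) with Corollary~\ref{cor:power} or Corollary~\ref{cor:regular}.

\medskip
\noindent\textbf{Step 3. Persistence of the noise.}
For (c), suppose that $\lambda$ is nonincreasing and consistent. Since $v_{n+1}\ge\lambda_n^2$, we have $\lambda_n\to0$. Fix $\alpha$ with $1/2<\alpha<\dim^*\mu\le1$. From now on, constants may depend on $\mu$, $\alpha$ and $\lambda$. There is a Borel set $E$ with $\mu(E)>0$ such that $\mu(I_n(\xi))\le Cn^{-\alpha}$ for all $\xi\in E$ and $n\ge1$. By \eqref{eq:scale},
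\begin{equation}\label{eq:frostman}
\sum_{0\le j<L}|\widehat{\mu_E}(j)|^2\le CL^{1-\alpha}\qquad(L\ge1).
\end{equation}
Let $l$ be so large that $\lambda_l\le1$, and put $L=\lceil\lambda_l^{-2}\rceil$ and $n=l+L$. Then $\gamma_j\le\lambda_l$ for $j\ge l$. For $l\le k<n$, apply \eqref{eq:drift} with $x=e_k$ and $\varphi=\one_Ee_k$. This gives
\[
\bigl|\inner{T_{n,k+1}e_k,\one_Ee_k}-\mu(E)\bigr|^2\le\sum_{k<j<n}\gamma_j|\widehat{\mu_E}(j-k)|^2\le C\lambda_lL^{1-\alpha}\le C\lambda_l^{2\alpha-1}.
\]
The right side tends to zero as $l\to\infty$. So for large $l$ we have $\norm{T_{n,k+1}e_k}\ge\mu(E)/2$ whenever $l\le k<n$, and therefore
\[
v_{l+L}\ge\frac{\mu(E)^2}4\,L\,\lambda_{l+L}^2\ge\frac{\mu(E)^2}4\Bigl(\frac{\lambda_{l+L}}{\lambda_l}\Bigr)^2 .
\]

\medskip
\noindent\textbf{Step 4. The steps are too short for effectiveness.}
Since $v_n\to0$, there is $l_0$ such that $\lambda_{l_0}\le1$ and $\lambda_{l+\lceil\lambda_l^{-2}\rceil}\le\lambda_l/2$ for all $l\ge l_0$. Define $l_{i+1}=l_i+\lceil\lambda_{l_i}^{-2}\rceil$. The numbers $\lambda_{l_i}^{-2}$ grow at least by a factor $4$ at each step, so $l_{i+1}\le l_0+3\lambda_{l_i}^{-2}$. Since $\lambda_n\le\lambda_{l_i}$ for $l_i\le n<l_{i+1}$, it follows that $\lambda_n=O(n^{-1/2})$. Summing \eqref{eq:frostman} over dyadic blocks, we obtain
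\[
\sum_n\lambda_n|\widehat{\mu_E}(n)|^2\le C\sum_{j\ge0}2^{-j/2}2^{j(1-\alpha)}<\infty .
\]
If $\sum_n\lambda_n=\infty$, this contradicts (i)$\implies$(v) in Theorem~\ref{thm:main}. If $\sum_n\lambda_n<\infty$, then for large $N$ we have $\norm{T_{n,N}-I}\le1/2$ for all $n\ge N$, and effectiveness forces $T_N=0$ on $\Hcal$. But $I-T_N$ has finite rank, while $\Hcal$ is infinite-dimensional because $E$ contains no atom. This contradiction proves (c).
\end{proof}

\section{Conclusion and Future Directions}

A constant step size $\lambda\neq1$ distinguishes only between singular and non-singular measures. Decaying step sizes see a finer scale: each schedule defines a capacity, and the algorithm recovers the unknown function exactly on the part of $\mu$ that is carried by a set of capacity zero. The same criterion, set against the accumulation of noise, produces the threshold $1/2$ for the dimension of $\mu$.

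\paragraph{Discussion and future work.}
Our results give no rate of convergence. Theorem~\ref{thm:noise} leaves open the general measure of dimension exactly $1/2$, as well as averaged iterates and non-monotone schedules; by Remark~\ref{rem:example}, the latter need a different criterion even without noise. A block version would require a replacement for Lemma~\ref{lem:key}, whose proof uses the scalar inequality $|A|\Re H\le|HA|$.

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{LZ} J.~Lin and D.-X.~Zhou. Learning theory of randomized Kaczmarz algorithm. \emph{J. Mach. Learn. Res.} 16 (2015), 3341--3365.

\bibitem{KM} S.~Kwapie\'n and J.~Mycielski. On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. \emph{Studia Math.} 148 (2001), 75--86. Erratum, \emph{Studia Math.} 176 (2006).

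\bibitem{HW} J.~E.~Herr and E.~S.~Weber. Fourier series for singular measures. \emph{Axioms} 6 (2017), no.~2, 7.

\bibitem{Pol} A.~G.~Poltoratski. Boundary behavior of pseudocontinuable functions. \emph{Algebra i Analiz} 5 (1993), no.~2, 189--210.

\bibitem{JJKS} H.~Jeong, P.~E.~T.~Jorgensen, H.-K.~Kwon, and M.-S.~Song. Infinite-dimensional operator/block Kaczmarz algorithms: regret bounds and $\lambda$-effectiveness. arXiv:2511.07604, 2025.

\bibitem{HS} R.~Haller and R.~Szwarc. Kaczmarz algorithm in Hilbert space. \emph{Studia Math.} 169 (2005), 123--132.

\bibitem{JST} P.~Jorgensen, M.-S.~Song, and J.~Tian. A Kaczmarz algorithm for sequences of projections, infinite products, and applications to frames in IFS $L^2$ spaces. \emph{Adv. Oper. Theory} 5 (2020), 1100--1131.

\bibitem{BHJW} C.~Berner, J.~E.~Herr, P.~E.~T.~Jorgensen, and E.~S.~Weber. Fourier series for singular measures in higher dimensions. \emph{J. Fourier Anal. Appl.} 31 (2025).

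\bibitem{ABW} D.~Alpay, C.~Berner, and E.~S.~Weber. The Kaczmarz algorithm in Hilbert $C^*$-modules. arXiv:2508.13861, 2025.

\bibitem{BHJ} C.~Berner, J.~E.~Herr, and P.~E.~T.~Jorgensen. Frame properties of effective stationary sequences. arXiv:2611.03358, 2026.

\bibitem{CCPW} C.~Camrud, E.~Camrud, L.~Przybylski, and E.~S.~Weber. Stability of the Kaczmarz reconstruction for stationary sequences. arXiv:1906.08367, 2019.

\bibitem{HP} S.~V.~Hru\v{s}\v{c}\"ev and V.~V.~Peller. Hankel operators of Schatten--von Neumann class and their application to stationary processes and best approximations. Appendix in N.~K.~Nikol'ski\u{\i}, \emph{Treatise on the Shift Operator}. Springer, 1986.

\bibitem{Car} L.~Carleson. \emph{Selected Problems on Exceptional Sets}. Van Nostrand, 1967.

\bibitem{Mat} P.~Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

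\bibitem{Rud} W.~Rudin. \emph{Real and Complex Analysis}, third edition. McGraw-Hill, 1987.

\bibitem{BK} Yu.~A.~Brudny\u{\i} and N.~Ya.~Krugljak. \emph{Interpolation Functors and Interpolation Spaces, Vol.~I}. North-Holland, 1991.

\bibitem{Fal} K.~Falconer. \emph{Techniques in Fractal Geometry}. Wiley, 1997.

\bibitem{JP} P.~E.~T.~Jorgensen and S.~Pedersen. Dense analytic subspaces in fractal $L^2$-spaces. \emph{J. Anal. Math.} 75 (1998), 185--228.

\bibitem{Cla} D.~N.~Clark. One dimensional perturbations of restricted shifts. \emph{J. Anal. Math.} 25 (1972), 169--191.

\end{thebibliography}
\endgroup

\appendix

\section{The Proof of Lemma~\ref{lem:scale}}\label{app:energy}

Divide $\T$ into $7N$ equal half-open arcs $J_i$, indexed cyclically. Each has length less than $1/N$. Suppose that a kernel $\kappa$ satisfies
\begin{equation}\label{eq:kernel}
cN\,\one_{\{|t|\le1/N\}}\le\kappa(e^{it})\le\frac{CN}{1+N^2t^2}\qquad(|t|\le\pi)
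\end{equation}
with absolute constants $c,C>0$. Then $\kappa(\xi\bar\zeta)\ge cN$ on $J_i\times J_i$, and $\kappa(\xi\bar\zeta)\le CN/(1+l^2)$ on $J_i\times J_{i+l}$ for $|l|\le7N/2$. Since $\sum_i\nu(J_i)\nu(J_{i+l})\le\sum_i\nu(J_i)^2$, we conclude that
\[
\iint\kappa(\xi\bar\zeta)\,d\nu(\xi)\,d\nu(\zeta)\asymp N\sum_i\nu(J_i)^2 .
\]
With $s=e^{-1/N}$, the four kernels
\[
K_{s^2}(e^{it}),\qquad\pi N\sum_{j\in\mathbb Z}e^{-N|t+2\pi j|},\qquad N\,\one_{\{|t|\le1/N\}},\qquad\frac1N\Bigl(\frac{\sin(Nt/2)}{\sin(t/2)}\Bigr)^2
\]
all satisfy \eqref{eq:kernel}. The second has Fourier coefficients $(1+n^2/N^2)^{-1}$. So the first three kernels give the first, third and fourth expressions in \eqref{eq:scale}. The last is the Fej\'er kernel, and
\[
\sum_{|n|<N}\Bigl(1-\frac{|n|}N\Bigr)|\widehat\nu(n)|^2\le2\sum_{0\le n<N}|\widehat\nu(n)|^2\le2e^2\,\Ecal_N(\nu).
\]
This proves \eqref{eq:scale}.

For \eqref{eq:trace}, let $q=\sum_n(1+in/N)p_nz^n$ and
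\[
\rho(e^{it})=\frac{2\pi Ne^{-Nt}}{1-e^{-2\pi N}}\qquad(0\le t<2\pi).
\]
Then $\widehat\rho(n)=(1+in/N)^{-1}$, so $p=\rho*q$ on $\T$. Since $K_s(e^{it})\ge(1-s^2)/(N^{-2}+t^2)$, we have $0\le\rho\le CK_s$. Therefore
\[
\int|p|\,d\nu\le C\int|q|\,(K_s*\nu)\,dm\le C\norm q_2\,\Ecal_N(\nu)^{1/2},
\]
which is \eqref{eq:trace}. \qed

\section{The Proof of Lemma~\ref{lem:scales}}\label{app:scales}

By homogeneity we may assume that $\omega_0=1$. For $j\ge0$, put
\[
L_j=\#\{n\ge0:\omega_n>2^{-j}\},\qquad q_j=2^{-j}L_j^2 .
\]
The $L_j$ are finite, $0=L_0<L_1\le L_2\le\cdots$, and $L_j\to\infty$. Moreover,
\begin{equation}\label{eq:level}
\omega_n\le2^{1-j}\quad\text{and}\quad n^2\omega_n\le2q_j\qquad(L_{j-1}\le n<L_j).
\end{equation}
Since $\sum_n\omega_n=\infty$, the sequence $(q_j)$ is unbounded. Let $j_0=1$, and let $j_{k+1}$ be the first $j>j_k$ with $q_j\ge2q_{j_k}$. Define
\[
N_k=L_{j_k},\qquad\eps_k=2^{-j_k},\qquad t_k=L_{j_k-1}.
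\]
Then $t_0=0$, $t_k\le N_k\le t_{k+1}$, and $\eps_kN_k^2=q_{j_k}$.

If $t_k\le n<t_{k+1}$, then $L_{j-1}\le n<L_j$ for some $j$ with $j_k\le j<j_{k+1}$, and $q_j\le2q_{j_k}$ for this $j$. So \eqref{eq:level} gives
\begin{equation}\label{eq:inblock}
\omega_n\le2\eps_k,\qquad n^2\omega_n\le4\eps_kN_k^2 ,
\end{equation}
and \eqref{eq:d1} follows.

If $N_k>n$, then $\eps_k<\omega_n$. The $\eps_k$ are distinct powers of $2$, which proves the first inequality in \eqref{eq:d2}. For the second, let $l$ be the index with $t_l\le n<t_{l+1}$. If $N_k>n$, then $t_{k+1}>t_l$, so $k\ge l$. The numbers $q_{j_k}$ at least double at each step, and by \eqref{eq:inblock},
\[
\sum_{k:\,N_k>n}\frac{n^2}{\eps_kN_k^2}\le\sum_{k\ge l}\frac{n^2}{q_{j_k}}\le\frac{2n^2}{\eps_lN_l^2}\le\frac8{\omega_n}.
\]
This proves the lemma. \qed

\end{document}
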